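\documentclass[amsthm]{autart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Static Volterra Feedback for a Nonlinear Hyperbolic PDE Class: Exact Orders of Convergence and Uniqueness of the Finite-Time Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the transport equation with a spatial Volterra nonlinearity, the infinite backstepping series extinguishes small states in unit time. We determine the speed of every other static boundary feedback given by a convergent Volterra series with integrable kernels. Each has a finite order of convergence $\lambda$: at any fixed time $t$, the worst response to initial states of size $\delta\to0$ is of exact order $\delta^{\nu(t)}$, where $\lambda^{t-1}\le\nu(t)\le\lambda^t$. The number $\lambda$ solves a characteristic equation that involves only the supports of the kernels of the boundary residual. No sign or smoothness condition is needed. Consequently, the exact linearizer is the only feedback in this class that extinguishes all small states in finite time. If the plant kernels are continuous and the one of order $N+1$ is nonzero at a specified corner, the order-$N$ truncation has $\lambda=N+1$, and no feedback of degree $N$ with bounded kernels does better. For a plant violating the corner condition, quadratic feedbacks attain arbitrarily large $\lambda$. The proof excludes cancellation by a Titchmarsh-type theorem on a solvable group.
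\end{abstract}

\end{frontmatter}

\section{Introduction}

The exact linearizer of \cite{FL} brings a nonlinear hyperbolic PDE to rest in one transport time, but it is an infinite Volterra series. Its partial sums, studied in \cite{PartI}, are finite and stabilize asymptotically. This paper asks whether departing from that series can help. Could a different Volterra feedback, perhaps a finite one, also bring the state exactly to rest, only later? And among the feedbacks that use at most $N$ nested integrals, is the partial sum the fastest?

\subsection*{Previous results on finite-time and superexponential decay}
Finite-time stabilization by backstepping is classical for linear first-order hyperbolic PDEs \cite{KS}. Nonlinear Volterra backstepping originates with Vazquez and Krstic \cite{VK} and was carried to hyperbolic plants by Krstic \cite{FL}. Under the order-$N$ truncation, the iteration in \cite{PartI} takes a state of size $\delta$ to one of size $O(\delta^{(N+1)^k})$ at time $k$. The companion paper \cite{PartII} treats a learned surrogate of that controller. These works bound the state from above for particular designs. They give no lower bound and make no comparison with other feedbacks.

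For linear autonomous delay equations, lower bounds belong to the theory of small solutions \cite{Henry}. In the scalar case, finite-time extinction of all solutions is excluded by Titchmarsh's convolution theorem \cite{Titchmarsh}. That theorem was extended to $\R^n$ by Lions \cite{Lions} and studied on groups by Weiss \cite{Weiss}. The linear theory does not decide our questions, because the linearization of the truncated loop \emph{is} extinguished at time one.

In finite dimension, characteristic equations for the order of a recursion with memory are standard in numerical analysis \cite[Ch.~9]{OR}. The order of vanishing of iterates of a planar analytic germ is studied through valuations by Favre and Jonsson \cite{FJ} and by Gignac and Ruggiero \cite{GR}. We borrow from these works the idea of a weight that the dynamics multiplies by a constant.

\subsection*{Results of this paper}
Theorem~\ref{thm:main} computes the order of convergence of every static Volterra feedback with integrable kernels, for every plant of the class considered in \cite{PartI}. The order depends only on where the kernels of the boundary residual are supported. It is finite unless the residual is zero. Within this class of feedbacks, the finite-time stabilization problem therefore has exactly one solution, whatever settling time is allowed.

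The difficulty is cancellation. A Taylor coefficient of the closed-loop flow is a sum, over trees, of integrals of products of kernels. The kernels may oscillate and vanish to infinite order at the points that govern the decay, and different trees contribute at the same place. We show that the slowest terms never all cancel. Differentiation reduces this to a convolution problem on a noncommutative group, which a positivity identity resolves.

Theorem~\ref{thm:opt} answers the second question. For continuous plant kernels with $f_{N+1}(1,0,\dots,0)\ne0$, the truncation has the highest order among all feedbacks of degree $N$ with bounded kernels, and its doubly exponential decay on a fixed ball is sharp. Some condition on the plant is necessary: Proposition~\ref{prop:example} gives a plant for which every truncation is outrun by a quadratic feedback.

\paragraph*{\normalfont\em Organization of the paper.}
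Section~\ref{sec:problem} defines the feedback class and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:support} and~\ref{sec:cancel} exclude cancellation, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:opt} treats optimality of truncation. Two appendices contain the analyticity and concentration estimates.

\paragraph*{\normalfont\em Terminology.}
The \emph{order of vanishing} of an analytic map is the degree of its first nonzero Taylor term at the origin. We write $A^{(n)}$ for the symmetric $n$-linear Taylor coefficient of a map $A$, and $A^{(n)}[v]=A^{(n)}(v,\dots,v)$. The \emph{support} of an integrable function is its closed essential support. The space $\Bcal(X)$ consists of the bounded Borel functions on $X$, with the supremum norm, and $u^{\otimes n}(\xi)=\prod_iu(\xi_i)$.

\section{Problem formulation and standing results}\label{sec:problem}

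\subsection{Plant and feedback}
As in \cite{PartI}, consider
\begin{align}
u_t&=u_x+F[u],\quad u(1,t)=U(t),\quad u(\cdot,0)=u_0,\label{eq:plant}\\
F[u](x)&=\sum_{n\ge2}\int_{T_n(x)}f_n(x,\xi)\,u^{\otimes n}(\xi)\,d\xi,\label{eq:F}
\end{align}
where $x\in[0,1]$ and $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$.

\begin{assumption}[Plant kernel growth]\label{ass}
The $f_n$ are Borel functions with $|f_n|\le n!\,D_f\rho_f^{1-n}$ for some $D_f,\rho_f>0$.
\end{assumption}

\begin{definition}[Admissible feedback]
A feedback $U(t)=P[u(\cdot,t)]$ is \emph{admissible} if
\begin{equation}
P[u]=\sum_{n\ge1}\int_{[0,1]^n}p_n(\xi)\,u^{\otimes n}(\xi)\,d\xi
\end{equation}
with real symmetric kernels satisfying $\|p_n\|_{L^1}\le C^n$ for some $C$. It has \emph{degree at most $N$} if $p_n=0$ for $n>N$.
\end{definition}

Solutions are the mild solutions of \cite{PartI}. They are locally bounded Borel functions satisfying
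\begin{equation}\label{eq:mild}
u(x,t)=u_0(x+t)+\int_0^tF[u(\cdot,s)](x+t-s)\,ds
\end{equation}
for $x+t\le1$. For $x+t>1$ they satisfy the same identity with $U(x+t-1)$ in place of $u_0(x+t)$ and with lower limit $x+t-1$.

\subsection{The linearizer and the residual}
The transformation $w=\Tcal[u]=u-K[u]$ of \cite{FL} satisfies $w_t=w_x$ and $w(0,t)=u(0,t)$. Hence
\begin{equation}\label{eq:predictor}
\Tcal[u_0](x)=u(0,x),\qquad 0\le x\le1,
\end{equation}
where $u$ solves \eqref{eq:mild} on the triangle $\Delta=\{x,t\ge0,\ x+t\le1\}$, which the input does not reach. We take \eqref{eq:predictor} as the definition, so the kernel PDEs are not needed. The \emph{exact law} is $P=K[\cdot](1)$. The \emph{order-$N$ truncation} is $P=K_N[\cdot](1)$, where $K_N[u]=\sum_{n=2}^NK^{(n)}[u]$.

The following facts are verified in Appendix~\ref{app:analytic}.

\begin{proposition}[Reduction to a scalar equation]\label{prop:standing}
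Let Assumption~\ref{ass} hold and let $P$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item The maps $K$ and $L:=\Tcal^{-1}-I$ are analytic from a ball of $L^1(0,1)$ into $\Bcal([0,1])$, and have no constant or linear term. The exact law and its truncations are admissible, with bounded kernels.
\item On each finite time interval and for small $u_0$, the closed loop has a unique small solution, which depends analytically on $u_0$.
\item The \emph{residual} $R[w]:=P[w+L[w]]-L[w](1)$ has a convergent expansion
\begin{equation}\label{eq:R}
R[w]=\sum_{n\ge1}\int_{[0,1]^n}r_n(\xi)\,w^{\otimes n}(\xi)\,d\xi
\end{equation}
near the origin of $L^\infty$, with symmetric $r_n\in L^1$ and $r_1=p_1$. It is zero if and only if $P$ is the exact law.
\item The output $y(t)=u(0,t)$ satisfies $w(x,t)=y(t+x)$ and, with $w_0=\Tcal[u_0]$,
\begin{equation}\label{eq:renewal}
y|_{[0,1]}=w_0,\qquad y(t)=R[y(t-1+\cdot)]\quad(t>1).
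\end{equation}
\end{enumerate}
\end{proposition}

\subsection{Order of convergence and characteristic equation}
Let $\nu(t)$ be the order of vanishing of the flow $S_t:u_0\mapsto u(\cdot,t)$ on $L^\infty(0,1)$. If $\nu(t)$ is finite, the worst-case response satisfies
\begin{equation}\label{eq:E}
E(\delta,t):=\sup_{\|u_0\|_\infty\le\delta}\|u(\cdot,t)\|_\infty\asymp\delta^{\nu(t)}
\end{equation}
as $\delta\to0$, with constants depending on $t$. Conjugation by $\Tcal$ does not change $\nu(t)$.

Suppose that $R\ne0$, and let $\Sigma=\bigcup_n\supp r_n$. The \emph{characteristic equation} is
\begin{equation}\label{eq:char}
\min_{\xi\in\Sigma}\ \sum_i\lambda^{\xi_i-1}=1,\qquad\lambda\ge1.
\end{equation}
On $\supp r_n$ the sum is at least $n/\lambda$. Locally in $\lambda$, only finitely many $n$ therefore matter, so the minimum is attained and is continuous and nonincreasing in $\lambda$. It tends to zero as $\lambda\to\infty$, because $\Sigma$ contains a point with all $\xi_i<1$.

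If $r_1\ne0$, the only root is $1$. If $r_1=0$, the minimum is at least $1$ at $\lambda=2$. At any root a minimizer has all $\xi_i<1$, so the minimum drops below $1$ immediately afterwards. Thus \eqref{eq:char} has a unique root $\lambda=\lambda(P)$, and $\lambda(P)\ge2$ when $p_1=0$.

\section{Main result}\label{sec:main}

\begin{theorem}[Exact order of convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, let $P$ be an admissible feedback other than the exact law, and let $\lambda$ be the root of \eqref{eq:char}.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Order formula.)} For every $t\ge0$,
\begin{equation}\label{eq:main}
\lambda^{t-1}\le\nu(t)\le\lambda^t .
\end{equation}
\item \emph{(Uniqueness of the finite-time law.)} There is no $t$ for which $S_t$ vanishes on a neighborhood of the origin. Under the exact law, $S_1$ does.
\item \emph{(Generic states never arrive.)} If $p_1=0$, there is an open ball about the origin of $L^\infty(0,1)$ from which all solutions converge to zero. The initial states in this ball that reach zero in finite time form a meager set.
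\end{enumerate}
\end{theorem}

To see where \eqref{eq:char} comes from, insert $y(t)=\delta^{\lambda^t}$ in \eqref{eq:renewal}. A point $\xi\in\Sigma$ contributes $\delta$ to the power $\lambda^t\sum_i\lambda^{\xi_i-1}$, and \eqref{eq:char} says that the largest contribution reproduces $y(t)$. Errors in the feedback are thus costliest near $\xi=0$, where they multiply the oldest and largest part of the target state.

The left inequality in \eqref{eq:main} is a majorization. The right inequality is the substance of the theorem, and it depends on \eqref{eq:renewal} being scalar. For example, every solution of the system
\[
y_1(t)=y_2(t)=\Bigl(\int_{t-1}^t(y_1-y_2)\,ds\Bigr)^2,\qquad t>1,
\]
vanishes for $t\ge2$, although its kernels have full support.

\section{Supports of convolutions on a solvable group}\label{sec:support}

Fix real numbers $\alpha_1>0,\alpha_2,\dots,\alpha_d$, and put $A_t=\operatorname{diag}(e^{\alpha_kt})$. Give $\R\times\R^d$ the group law
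\begin{equation}\label{eq:group}
(t,\eta)(\theta,\zeta)=(t+\theta,\ \eta+A_t\zeta).
\end{equation}
In this section $\mu$ and $\rho$ are finite real measures with compact support, and $\mu*\rho$ is the image of $\mu\otimes\rho$ under \eqref{eq:group}.

The first lemma says that certain quadratic weights cannot detect cancellation in $\mu*\rho$. Its proof adapts to the group \eqref{eq:group} the regrouping behind the Gaussian-weight identities of Tr\`eves \cite{Treves} and of Newman and Shapiro \cite{NS}.

\begin{lemma}[Quadratic weights]\label{lem:weight}
Let $\kappa_0,\dots,\kappa_d>0$, let $a_0,\dots,a_d,b\in\R$, and set
\[
\Psi(s,H)=\kappa_0(s-a_0)^2+\sum_{k=1}^d\kappa_ke^{-\alpha_ks}(H_k-a_k)^2 .
\]
If $\Psi\le b$ on $\supp(\mu*\rho)$, then $\Psi\le b$ on $\supp\mu\cdot\supp\rho$.
\end{lemma}

\begin{proof}
Translate $\mu$ on the left by $(0,-a_1,\dots,-a_d)$ and $\rho$ on the right by $(-a_0,0)$. After adjusting the $\kappa_k$, we may take all $a_k=0$.

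Mollifying $\rho$ in $\theta$ mollifies $\mu*\rho$ in $s$, which changes $b$ by $o(1)$. By weak convergence, each point of $\supp\rho$ is a limit of points in the supports of the mollified measures. We may therefore assume that $\rho=\rho_\theta(d\zeta)\,d\theta$, with $\rho_\theta$ continuous in $\theta$ in total variation. Then $\mu*\rho=c_s(dH)\,ds$, where $c_s$ is the image of $\mu(dt,d\eta)\rho_{s-t}(d\zeta)$ under $H=\eta+A_t\zeta$.

For $M\ge1$ define
\begin{align*}
I(M)&=\int ds\iint e^{M\Theta}\,c_s(dH)\,c_s(dH'),\\
\Theta&=\kappa_0s^2+\sum_k\kappa_ke^{-\alpha_ks}H_kH_k' .
\end{align*}
Since $2\Theta\le\Psi(s,H)+\Psi(s,H')$, the hypothesis gives
\begin{equation}\label{eq:Iupper}
|I(M)|\le Ce^{Mb}.
\end{equation}

\emph{Regrouping.} Write $H=\eta+A_t\zeta'$ and $H'=\eta'+A_{t'}\zeta$, where $\zeta'$ is integrated against $\rho_{s-t}$ and $\zeta$ against $\rho_{s-t'}$. Replace $s$ by $\sigma=t+t'-s$. The measure of integration becomes $d\sigma\,m_\sigma(d\pi)\,m_\sigma(d\pi')$, where $\pi=(t,\eta,\zeta)$, $\pi'=(t',\eta',\zeta')$ and
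\[
m_\sigma(d\pi)=\mu(dt,d\eta)\,\rho_{t-\sigma}(d\zeta).
\]
With $X=A_{-t}\eta$ and $X'=A_{-t'}\eta'$, we have
\begin{align*}
2s^2&=(2t-\sigma)^2+(2t'-\sigma)^2-2(t-t')^2,\\
2e^{-\alpha_ks}H_kH_k'&=2e^{\alpha_k\sigma}(X_k+\zeta_k')(X_k'+\zeta_k)\\
&=e^{\alpha_k\sigma}\bigl[(X_k+\zeta_k)^2+(X_k'+\zeta_k')^2\\
&\qquad\quad-(X_k-X_k')^2-(\zeta_k-\zeta_k')^2\bigr].
\end{align*}
Consequently
\begin{equation}\label{eq:regroup}
\Theta=\tfrac12\Phi_\sigma(\pi)+\tfrac12\Phi_\sigma(\pi')-|Z_\sigma(\pi)-Z_\sigma(\pi')|^2 .
\end{equation}
Here $\Phi_\sigma(\pi)=\Psi\bigl((t,\eta)(t-\sigma,\zeta)\bigr)$. The vector $Z_\sigma(\pi)$ consists of $\sqrt{\kappa_0}\,t$ and of the numbers $X_k,\zeta_k$ multiplied by $(\kappa_ke^{\alpha_k\sigma}/2)^{1/2}$. In particular, $Z_\sigma$ is injective.

\emph{Positivity.} Write $I(M)=\int I_\sigma(M)\,d\sigma$ and fix $b'>b$. For any point $\pi_0$, put $Y=Z_\sigma-Z_\sigma(\pi_0)$ and $\varphi=\frac12(\Phi_\sigma-b')-|Y|^2$. Using \eqref{eq:regroup} and expanding $e^{2MY(\pi)\cdot Y(\pi')}$ over multi-indices $\beta$ gives
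\begin{equation}\label{eq:squares}
e^{-Mb'}I_\sigma(M)=\sum_\beta\frac{(2M)^{|\beta|}}{\beta!}\Bigl(\int e^{M\varphi}\,Y^\beta\,dm_\sigma\Bigr)^2 .
\end{equation}
Thus $I_\sigma\ge0$. By \eqref{eq:Iupper} and Tonelli's theorem, $e^{-Mb'}I_\sigma(M)$ is integrable over $M\ge1$ for almost every $\sigma$. Fix such a $\sigma$. For every $\pi_0$ and $\beta$, the integral in \eqref{eq:squares} then belongs to $L^2(1,\infty)$ as a function of $M$.

\emph{Recovering the support.} Let $\gamma$ be the image of $Y^\beta m_\sigma$ under $\varphi$. The function
\[
z\mapsto\int e^{zx}\,\frac{e^x-1}{x}\,\gamma(dx)=\int_0^1\!\!\int e^{(z+r)x}\,\gamma(dx)\,dr
\]
is entire of exponential type. It is bounded on the imaginary axis, and the $L^2$ bound makes it bounded on the positive real axis. By the Phragm\'en--Lindel\"of principle in two quadrants, it is bounded in the right half-plane. Since $(e^x-1)/x>0$, the Paley--Wiener theorem shows that $\gamma$ vanishes on $(0,\infty)$.

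Hence $\int_{\{\varphi>0\}}Y^\beta\,dm_\sigma=0$ for every $\beta$. By the Stone--Weierstrass theorem, $m_\sigma$ vanishes on $\{\varphi>0\}$. This open set contains $\pi_0$ whenever $\Phi_\sigma(\pi_0)>b'$, so $|m_\sigma|(\{\Phi_\sigma>b'\})=0$. Integrating in $\sigma$ shows that the open set $\{(g,g'):\Psi(gg')>b'\}$ is null for $|\mu|\otimes|\rho|$. It therefore misses $\supp\mu\times\supp\rho$. Let $b'\downarrow b$.
\end{proof}

A suitable choice of weight now isolates a corner of the support.

\begin{lemma}[Corners survive convolution]\label{lem:corner}
Let $\mu$ and $\rho$ be supported in $\{(t,\eta):\eta_1\ge0\}$, and let both supports meet $\Gamma=\{(t,\eta):\eta_1=0\}$. Let $t_0$ and $\theta_0$ be the least first coordinates on $\Gamma\cap\supp\mu$ and $\Gamma\cap\supp\rho$. Then $\Gamma\cap\supp(\mu*\rho)$ contains a point with first coordinate $t_0+\theta_0$.
\end{lemma}

\begin{proof}
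Translate $\mu$ on the left by $(-t_0,0)$ and $\rho$ on the right by $(-\theta_0,0)$, so that $t_0=\theta_0=0$. A product of support points lies in $\Gamma$ only if both factors do. If the conclusion fails, the first coordinate is therefore positive on $\Gamma\cap\supp(\mu*\rho)$. By compactness, for each small $h>0$ there is $\eps>0$ such that
\begin{itemize}
\item $\mu*\rho$ vanishes on $\Omega=\{s<h/2,\ H_1<\eps/2\}$;
\item every point $(t,\eta)$ of $\supp\mu\cup\supp\rho$ with $\eta_1\le\eps$ has $t\ge-h^2$.
\end{itemize}

Let $\tilde\mu,\tilde\rho$ be the restrictions of $\mu,\rho$ to $\{t\le h,\ \eta_1\le\eps\}$. Suppose that a product $(t,\eta)(\theta,\zeta)$ of support points lies in $\Omega$. We obtain successively
\[
\eta_1<\eps/2,\quad t\ge-h^2,\quad \zeta_1<e^{\alpha_1h^2}\eps/2<\eps,\quad \theta\ge-h^2,
\]
and then $t,\theta<h/2+h^2<h$. Thus $\tilde\mu*\tilde\rho=\mu*\rho=0$ on $\Omega$.

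On $\supp(\tilde\mu*\tilde\rho)$ we consequently have $s/h\in[-2h,2]$ and $H_1/\eps\in[0,1+e^{\alpha_1h}]$, and one of these ratios is at least $1/2$. The weight
\[
\Psi=\Bigl(\frac sh-2\Bigr)^2+e^{-\alpha_1s}\Bigl(\frac{H_1}\eps-2\Bigr)^2+h\sum_{k\ge2}e^{-\alpha_ks}H_k^2
\]
is at most $25/4+O(h)$ there. But $\supp\tilde\mu\cdot\supp\tilde\rho$ contains a point with $s=H_1=0$, where $\Psi\ge8$. For small $h$ this contradicts Lemma~\ref{lem:weight}.
\end{proof}

\section{Noncancellation under substitution}\label{sec:cancel}

Solving \eqref{eq:renewal} amounts to substituting the equation into itself until only initial data remain. This section shows that the terms of least weight survive that process. Throughout, $R\ne0$ and $r_1=0$, so that $\lambda\ge2$.

Choose $\ell>0$ with $\lambda^{-2\ell}+\lambda^{-1}>1$; in particular $2\ell<1$. For $2\le m\le\lambda$, let $b_m(\theta)=r_m(\theta_1+1,\dots,\theta_m+1)$ on $[-1,-2\ell]^m$ and $b_m=0$ elsewhere. Define
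\begin{equation}\label{eq:B}
B_t[y]=\sum_{2\le m\le\lambda}\int b_m(\theta)\prod_{i=1}^my(t+\theta_i)\,d\theta .
\end{equation}
This is the residual with its high degrees and short delays discarded. If $\xi\in\Sigma$ has more than $\lambda$ entries, or has an entry $\xi_i\ge1-2\ell$, then
\begin{equation}\label{eq:gap}
\sum_i\lambda^{\xi_i-1}\ge\kappa:=\min\Bigl(\frac{\lfloor\lambda\rfloor+1}{\lambda},\ \lambda^{-2\ell}+\frac1\lambda\Bigr)>1 .
\end{equation}
By \eqref{eq:char}, $\sum_i\lambda^{\theta_i}\ge1$ on $\supp b_m$. By \eqref{eq:gap}, equality still holds at some points of these supports. Call them \emph{critical}, and let $-\tau$ be the least entry of any critical point. Then $\tau>2\ell$.

\begin{definition}[Marked polynomials]
A \emph{polynomial with $k\ge0$ marks} is a functional of bounded Borel functions $y,z_1,\dots,z_k$ on $\R$ of the form
\[
Q[y;z]=\sum_{n=0}^D\int\prod_{i=1}^ny(x_i)\prod_{j=1}^kz_j(s_j)\ q_n(dx,ds).
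\]
The $q_n$ are compactly supported finite real measures, symmetric in $x$, and are determined by $Q$ through polarization. A \emph{monomial} of $Q$ is a point $(x,s)$ of some $\supp q_n$. Its \emph{entries} are the $x_i$, its \emph{marks} are the $s_j$, and its \emph{weight} is $W=\sum_i\lambda^{x_i}+\sum_j\lambda^{s_j}$.
\end{definition}

Fix $\omega>0$, and let $\Pcal$ be the class of polynomials whose monomials all have weight at least $\omega$. A monomial is \emph{leading} if its weight equals $\omega$. A polynomial in $\Pcal$ is \emph{negligible} if it has no leading monomial. Let $\Pcal(T)\subset\Pcal$ consist of the polynomials whose leading monomials have all their entries in $[T-\tau,\infty)$. We use three operations.

\emph{Substitution.} For $J=(a,b]$ with $b-a\le2\ell$, set $\Pi_JQ[y;z]=Q[y^J;z]$, where $y^J(t)=B_t[y]$ on $J$ and $y^J=y$ elsewhere. For $t\in J$, $B_t[y]$ involves only $y|_{(-\infty,a]}$. Each monomial of $\Pi_JQ$ comes from a monomial of $Q$ by replacing some entries $t\in\overline J$ with tuples $(t+\theta_1,\dots,t+\theta_m)$, $\theta\in\supp b_m$. Such a replacement cannot lower the weight, and preserves it only if $\theta$ is critical. Hence $\Pi_J$ preserves $\Pcal$ and negligibility, and
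\begin{equation}\label{eq:window}
\Pi_{(T-\ell,T]}\,\Pcal(T)\subset\Pcal(T-\ell).
\end{equation}

\emph{Differentiation.} For a Borel set $I$, let $D_IQ$ be the derivative of $Q$ with respect to $y$ in the direction $1_Iz_{k+1}$. Each of its monomials is a monomial of $Q$ in which an entry in $\overline I$ has become the last mark. Thus $D_I$ preserves $\Pcal(T)$ and negligibility, and lowers the degree in $y$.

\emph{Linearized substitution.} For $k\ge1$, let $Q^\sharp$ be obtained from $Q$ by replacing $z_k$ with the function $t\mapsto DB_t[y]z_k$, where $DB_t[y]$ is the derivative of \eqref{eq:B}.

The third operation is a convolution on the group \eqref{eq:group}.

\begin{lemma}[Linearized substitution]\label{lem:sharp}
Let $Q\in\Pcal$ have $k\ge1$ marks and not be negligible. Let $t_0$ be the least value of the last mark among its leading monomials. Then $Q^\sharp$ has a leading monomial with last mark $t_0-\tau$.
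\end{lemma}

\begin{proof}
Choose $D$ at least as large as the degrees of $Q$, $Q^\sharp$ and $B_t$. Encode a monomial $(x,s)$ by the point
\[
\Bigl(s_k;\ W-\omega,\ \bigl(\textstyle\sum_ie^{jx_i}\bigr)_{j=0}^D,\ s_1,\dots,s_{k-1}\Bigr).
\]
By Newton's identities, the code determines the monomial up to the order of its entries. Let $\mu$ be the sum of the images of the $q_n$ under the code. Since the $q_n$ are symmetric, $\supp\mu$ is exactly the set of codes of monomials of $Q$. Define $\mu^\sharp$ from $Q^\sharp$ in the same way. Let $\rho$ be the sum of the images of the measures $m\,b_m(\theta)\,d\theta$ under
\[
\theta\mapsto\Bigl(\theta_m;\ \textstyle\sum_{i\le m}\lambda^{\theta_i}-1,\ \bigl(\sum_{i<m}e^{j\theta_i}\bigr)_{j=0}^D,\ 0,\dots,0\Bigr).
\]
Its support is likewise the image of $\bigcup_m\supp b_m$.

In passing from $Q$ to $Q^\sharp$, the last mark $t$ becomes $t+\theta_m$, and the entries $t+\theta_i$, $i<m$, are adjoined. On codes this is the product \eqref{eq:group} with exponents $(\log\lambda,\,0,1,\dots,D,\,0,\dots,0)$. Symmetrization does not alter codes, so $\mu^\sharp=\mu*\rho$. By symmetry of the $b_m$, the number $\theta_0$ in Lemma~\ref{lem:corner} is $-\tau$. That lemma gives the claim.
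\end{proof}

We pass from linearized to full substitution by induction on the degree, as in the Jacobian criterion for algebraic independence. Two adjacent intervals are used because the derivative gives no information at the right endpoint $T$.

\begin{lemma}[No first cancellation]\label{lem:overlap}
Let $J=(T-2\ell,T]$, $J^+=(T-\ell,T]$ and $Q\in\Pcal(T)$. If $\Pi_JQ$ is negligible, then so is $\Pi_{J^+}Q$.
\end{lemma}

\begin{proof}
We argue by induction on the degree in $y$, for all numbers of marks at once. In degree zero both substitutions are the identity.

Put $J^-=J\setminus J^+$ and $I=\R\setminus J$. The chain rule gives
\begin{equation}\label{eq:chain}
(\Pi_JD_JQ)^\sharp=D_I\Pi_JQ-\Pi_JD_IQ .
\end{equation}
The first term on the right is negligible. In a leading monomial of the second, the last mark is an entry of a leading monomial of $Q$, so it is at least $T-\tau$. Thus the left side has no leading monomial with last mark below $T-\tau$. By Lemma~\ref{lem:sharp}, $\Pi_JD_JQ$ has no leading monomial with last mark below $T$. Restricting that mark to $J^-$ shows that $\Pi_JD_{J^-}Q$ is negligible.

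The induction hypothesis applies to $D_{J^-}Q\in\Pcal(T)$, so $\Pi_{J^+}D_{J^-}Q$ is negligible. For $t\in J^+$, $B_t[y]$ does not involve $y|_{J^-}$. Hence this polynomial equals $D_{J^-}G$, where $G=\Pi_{J^+}Q$.

Write $G=G_0+G_1$, with $G_0[y;z]=G[(1-1_{J^-})y;z]$. The kernels of $G_1$ are those of $G$ restricted to the set where some entry lies in $J^-$. By symmetry and the negligibility of $D_{J^-}G$, the polynomial $G_1$ is negligible. Finally,
\[
\Pi_JQ=\Pi_{J^-}G=G_0+\Pi_{J^-}G_1 .
\]
Therefore $G_0$ is negligible, and so is $G$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Let $y_n$ be the part of the solution of \eqref{eq:renewal} that is homogeneous of degree $n$ in $w_0$. By Proposition~\ref{prop:standing}, $\nu(t)$ is the least $n$ such that, for some $w_0$, $y_n$ is not almost everywhere zero on $[t,t+1]$.

\subsection*{Step 1: Feedbacks with a linear term.}
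Let $r_1\ne0$, so that $\lambda=1$. Take $w_0=1$ and extend $y_1$ by zero to negative times. On $(1,\infty)$ we have $y_1=\check r*y_1$, where $\check r(s)=r_1(1-s)$ on $[0,1]$. If $\nu(t)>1$, then $y_1$ vanishes on $[t,t+1]$, and hence on $[t,\infty)$.

Titchmarsh's theorem \cite{Titchmarsh} states that the maxima of the supports of nonzero compactly supported integrable functions add under convolution. It gives
\[
\max\supp(\check r*y_1)>\max\supp y_1\ge1,
\]
which contradicts the equation. So $\nu(t)=1$ for all $t$.

From now on $r_1=0$. For $t<1$ we have $\nu(t)=1$, and \eqref{eq:main} holds. Fix $t\ge1$ and set $\omega=\lambda^t$.

\subsection*{Step 2: Lower bound on $\nu(t)$.}
We have $y_1=w_01_{[0,1]}$. For $n\ge2$, $y_n$ vanishes on $[0,1]$, and for $s>1$
\[
y_n(s)=\sum_{m=2}^n\ \sum_{n_1+\dots+n_m=n}\int r_m(\xi)\prod_iy_{n_i}(s-1+\xi_i)\,d\xi .
\]
Let $\chi$ be bounded and supported in $[t,t+1]$. Iterating this formula expresses $\int\chi y_n$ as a finite sum of integrals indexed by rooted trees with $n$ leaves. The root has a time at least $t$. An inner vertex at time $s>1$ has children at the times $s-1+\xi_i$, with $\xi\in\Sigma$. The leaves have times in $[0,1]$ and carry the factors $w_0$.

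Give a vertex at time $s$ the weight $\lambda^s$. By \eqref{eq:char}, the children of a vertex together weigh at least as much as that vertex. Thus $\int\chi y_n$, as a polynomial in $w_0$, belongs to $\Pcal$. Its monomials weigh at most $n\lambda$, so it vanishes unless $n\lambda\ge\omega$. This proves $\nu(t)\ge\lambda^{t-1}$.

\subsection*{Step 3: A leading monomial survives.}
Put $T_j=1+j\ell$, and choose $j_0\ge1$ with $T_{j_0-1}\le t<T_{j_0}$. Define
\[
Q_{j_0+1}[y]=\int_t^{T_{j_0}}y\,ds,\qquad Q_{j-1}=\Pi_{(T_{j-1},T_j]}Q_j
\]
for $j=j_0+1,\dots,1$. The first substitution changes nothing, so $Q_{j_0}=Q_{j_0+1}$. This polynomial has the leading monomial $(t)$.

Since $t\ge T_{j_0+1}-2\ell$, we have $Q_{j_0+1}\in\Pcal(T_{j_0+1})$. By \eqref{eq:window}, $Q_j\in\Pcal(T_j)$ for every $j$. For $2\le j\le j_0+1$, Lemma~\ref{lem:overlap} with $T=T_j$ shows that if $Q_{j-2}$ is negligible, then so is $Q_{j-1}$. As $Q_{j_0}$ is not negligible, neither is $Q_0$.

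\subsection*{Step 4: Upper bound on $\nu(t)$.}
By construction, $Q_0=\int_t^{T_{j_0}}\tilde y\,ds$, where $\tilde y=w_0$ on $[0,1]$ and $\tilde y(s)=B_s[\tilde y]$ for $s>1$. Take a leading monomial of $Q_0$, with $n$ entries. They lie in $[0,1]$, so each weighs at least $1$, and $n\le\omega$.

The tree expansion of $\int_t^{T_{j_0}}(y_n-\tilde y_n)\,ds$ consists of the configurations in which some inner vertex uses a point discarded in \eqref{eq:B}. By \eqref{eq:gap}, their leaves weigh at least $\omega+\kappa-1$. The difference is therefore negligible, and $\int_t^{T_{j_0}}y_n\,ds$ is not the zero polynomial. Since $T_{j_0}\le t+1$, we obtain $\nu(t)\le n\le\lambda^t$. This proves (i).

\subsection*{Step 5: Finite-time extinction.}
By (i), no $S_t$ vanishes near the origin. Under the exact law $R=0$, and \eqref{eq:renewal} gives $S_1=0$. This proves (ii).

If $p_1=0$, then $\|S_1u_0\|_\infty\le C\|u_0\|_\infty^2$ near the origin, while $\|S_su_0\|_\infty\le C\|u_0\|_\infty$ for $0\le s\le1$. So $S_1$ maps a small open ball into itself, and solutions from that ball converge to zero. Each $S_k=S_1^k$ is analytic and not identically zero on the ball. Its zero set is therefore closed and nowhere dense. Taking the union over $k$ proves (iii). \qed

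\section{Optimality of truncation}\label{sec:opt}

For the order-$N$ truncation, $r_n=0$ for $n\le N$, so $\lambda\ge N+1$. A competitor of degree $N$ has no term with which to cancel $K^{(N+1)}$ directly. It can, however, measure $u=w+L[w]$, which contains terms of every order in $w$. The next theorem gives a condition under which this does not help.

\begin{theorem}[Optimality of the partial sum]\label{thm:opt}
Let Assumption~\ref{ass} hold and let $N\ge2$. Suppose that $f_2,\dots,f_{N+1}$ are continuous on their closed domains and that
\begin{equation}\label{eq:nondeg}
f_{N+1}(1,0,\dots,0)\ne0 .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item \emph{(Speed limit.)} Every admissible $P$ of degree at most $N$ with bounded kernels differs from the exact law and has $\lambda(P)\le N+1$. In particular, $\nu(t)\le(N+1)^t$ for all $t\ge0$.
\item \emph{(Attainment.)} The order-$N$ truncation has $\lambda=N+1$ and $\nu(k)=(N+1)^k$ for $k=0,1,2,\dots$.
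\item \emph{(Decay on a fixed ball.)} Under that truncation, for each sufficiently small $\delta>0$ there are $c,C>0$ such that
\[
e^{-C(N+1)^t}\le E(\delta,t)\le e^{-c(N+1)^t},\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=N+1$. Taylor coefficients are extended multilinearly to complex arguments.

\emph{Step 1: speed limit.} If $p_1\ne0$, then $\lambda(P)=1$. Let $p_1=0$. Take $0\le\varphi\in C_c^\infty(0,1)$ with $\varphi\ne0$, and set
\[
V(x)=\sum_{j=0}^{N}e^{2\pi ij/m}\varphi(mx-j),\qquad w_\eps(x)=-\eps^{-1}V'(x/\eps).
\]
Then $\int V^n=0$ for $2\le n\le N$, while $\int V^m>0$. The function $w_\eps$ is supported in $[0,\eps]$, and its $L^1$ norm does not depend on $\eps$. Lemma~\ref{lem:conc}(b) of Appendix~\ref{app:conc} and dominated convergence give
\[
\|L^{(n)}[w_\eps]\|_{L^1}=o(\eps)\qquad(2\le n\le N).
\]
By \eqref{eq:nondeg}, the same lemma gives $L^{(m)}[w_\eps](1)=c_*\eps+o(\eps)$ with $c_*\ne0$.

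Every term of degree $m$ in $P[w+L[w]]$ is a form $P^{(j)}$, $2\le j\le N$, with at least one argument $L^{(n)}[w]$, $2\le n\le N$. Since $p_j$ is bounded, such a term is $o(\eps)$ at $w=w_\eps$. Hence
\[
R^{(m)}[w_\eps]=-c_*\eps+o(\eps),
\]
and so $(0,\dots,0)\in\supp r_m$. Equation \eqref{eq:char} gives $m/\lambda\ge1$, and Theorem~\ref{thm:main} proves (i).

\emph{Step 2: attainment.} For the truncation, $R^{(n)}=0$ for $n<m$ and $R^{(m)}=-K^{(m)}[\cdot](1)$. Thus $\|S_1u_0\|_\infty\le C\|u_0\|_\infty^m$. Iteration gives $\nu(k)\ge m^k$ and the upper bound in (iii). Together with (i), this proves (ii).

\emph{Step 3: lower bound on a fixed ball.} Let $\tilde S=\Tcal S_1\Tcal^{-1}$. Its first Taylor term is
\[
\mathcal A[w](x)=\int r_m(\xi)\prod_iw(x+\xi_i)\,d\xi,
\]
with $w$ extended by zero. The term of degree $m^k$ in $\tilde S^k$ is therefore $\mathcal A^k$. By Lemma~\ref{lem:conc}(a), there are $\eps,c>0$ such that, almost everywhere on $[0,\eps]^m$, $r_m$ has one sign and $|r_m(\xi)|\ge c\min_i\xi_i$. For $\psi\ge0$,
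\[
\int_{\R_+^m}\min_i\xi_i\ \prod_i\psi(x+\xi_i)\,d\xi=\int_x^\infty\Bigl(\int_s^\infty\psi\Bigr)^mds .
\]
Take $\phi(x)=(\eps-x)_+$. By induction, $\mathcal A^k[\phi]$ has one sign, is supported in $[0,\eps]$, and has modulus at least $c_k(\eps-x)_+^{d_k}$. Here $c_0=d_0=1$ and
\[
d_{k+1}=m(d_k+1)+1,\qquad c_{k+1}=\frac{c\,c_k^m}{(d_k+1)^m\,d_{k+1}} .
\]
Both $d_k$ and $|\log c_k|$ are $O(m^k)$. Thus $|\int_0^1\mathcal A^k[\phi]\,dx|\ge e^{-Cm^k}$.

The holomorphic extension of $\tilde S$ maps a small complex ball into itself. So the functions $G_k(z)=\int_0^1\tilde S^k[z\phi]\,dx$ are holomorphic and bounded by $1$ on a common disc $|z|<2\delta_0$. Cauchy's inequality gives
\[
\max_{|z|=\delta_0}|G_k|\ge\delta_0^{m^k}e^{-Cm^k}.
\]
For $0<\delta'<\delta_0$, the two-constants theorem in the disc slit along $[-\delta',\delta']$ bounds the left side by $(\max_{[-\delta',\delta']}|G_k|)^\vartheta$, with $\vartheta>0$ independent of $k$. Taking $\delta'$ small relative to $\delta$ gives $E(\delta,k)\ge e^{-C'm^k}$. Noninteger times follow from $E(\delta,\lceil t\rceil)\le CE(\delta,t)$.
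\end{proof}

Without \eqref{eq:nondeg}, the higher-order terms stored in the state can be reused.

\begin{proposition}[Quadratic feedback of arbitrarily high order]\label{prop:example}
There is a plant with continuous kernels satisfying Assumption~\ref{ass} for which the order-$N$ truncation has $\lambda=N+1$ for every $N\ge2$, while feedbacks of degree two with bounded kernels attain arbitrarily large $\lambda$.
\end{proposition}

\begin{proof}
Take $\psi,\chi\in C^1[0,1]$ with $\psi(0)=0$, $\supp\psi=[0,\frac13]$, $\chi=0$ on $[0,\frac13]$ and $\chi=1$ on $[\frac12,1]$. Put $a[u]=\int_0^1\psi u$ and $G(a)=a^2/(1-a)$. The nonlinearity
\[
F[u](x)=-\chi(x)\,G'(a[u])\int_0^1\psi'u\,d\xi-\chi'(x)\,G(a[u])
\]
has the form \eqref{eq:F}, with continuous kernels satisfying Assumption~\ref{ass}. It vanishes on $\supp\psi$, so $\frac d{dt}a[u]=-\int\psi'u$ along solutions. It follows that $w=u-\chi G(a[u])$ satisfies $w_t=w_x$ and $w(0,t)=u(0,t)$. Hence $K[u]=\chi G(a[u])$ and $L[w]=\chi G(a[w])$. The truncation has residual $-\sum_{n>N}a[w]^n$, so its order is $N+1$.

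For $0<h\le\frac12$, consider instead
\[
P_h[u]=a[u]^2+a[u]\,\frac1h\int_{1-h}^1u\,dx .
\]
Since $a^2+aG(a)=G(a)$, its residual is $a[w]\,h^{-1}\int_{1-h}^1w\,dx$. Equation \eqref{eq:char} becomes $1+\lambda^{1-h}=\lambda$. The root is $(3+\sqrt5)/2$ at $h=\frac12$ and tends to infinity as $h\to0$.
\end{proof}

\begin{remark}
The example $F[u](x)=\frac12(\int_0^xu)^2$ of \cite{FL} does not satisfy \eqref{eq:nondeg}, but Theorem~\ref{thm:main} applies to it. For $v=1_{[0,\eps]}$, induction in \eqref{eq:g} shows that $g^{(n)}[v](x,t)>0$ whenever $n\ge2$ and $t>0$. Hence $K^{(n)}[v](1)<0$ for all $n\ge2$ and $0<\eps\le1$. The order-$N$ truncation therefore has $\lambda=N+1$. Since the exact law has infinitely many nonzero terms, no admissible feedback of finite degree extinguishes all small states of this plant in finite time.
\end{remark}

\section{Conclusions}

Among static Volterra feedbacks with integrable kernels, local finite-time stabilization singles out the backstepping law. Every other choice has a finite order of convergence, determined by the support of its residual. Under the hypotheses of Theorem~\ref{thm:opt}, $N$ nested integrals with bounded kernels yield order at most $N+1$, and the truncation of \cite{PartI} attains this limit.

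Two questions are not settled here. First, the constants in \eqref{eq:E} depend on $t$. We proved a matching lower bound on a fixed ball as $t\to\infty$ only in Theorem~\ref{thm:opt}(iii), and do not know whether $t^{-1}\log\log(1/E(\delta,t))\to\log\lambda(P)$ for every inexact $P$ without a linear term. Second, Theorem~\ref{thm:opt} does not decide whether truncation is optimal for polynomial plants of degree at most $N$.

\appendix

\section{Analyticity of the transformation and the closed loop}\label{app:analytic}

We prove Proposition~\ref{prop:standing}. Symmetrizing $f_n$ over $[0,x]^n$ gives
\begin{equation}\label{eq:Fmulti}
|F^{(n)}(v_1,\dots,v_n)(x)|\le D_f\rho_f^{1-n}\prod_i\|v_i\|_{L^1(0,x)} .
\end{equation}

\emph{Part (a).} On $\Delta$, write $u(x,t)=v(x+t)+g(x,t)$. Equation \eqref{eq:mild} with datum $v$ becomes
\begin{equation}\label{eq:g}
g(x,t)=\int_0^tF[v(\cdot+s)+g(\cdot,s)](x+t-s)\,ds .
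\end{equation}
By \eqref{eq:Fmulti}, the right side is analytic from a ball of $L^1\times\Bcal(\Delta)$ into $\Bcal(\Delta)$, with no constant or linear term. The analytic implicit function theorem gives a unique small solution $g[v]$, and $K[v](x)=-g[v](0,x)$. The inverse function theorem in $L^1$ gives $\Tcal^{-1}$, and $L=K\circ\Tcal^{-1}$. Since $K$ and $L$ take bounded values, $\Tcal$ is also a local analytic diffeomorphism of $L^\infty$.

A bounded multilinear form on $L^1$ has an $L^\infty$ kernel of the same norm. The kernels of $K[\cdot](1)$ are therefore bounded by $C^n$.

\emph{Part (b).} The closed-loop mild equation is analytic in $(u_0,u)\in\Bcal([0,1])\times\Bcal([0,1]\times[0,T])$ near zero. Its linearization in $u$, with a source $h$, reads
\[
u(x,t)=h(x,t)+1_{\{x+t>1\}}U(x+t-1),
\]
where $U(t)=\int_0^1p_1(\xi)u(\xi,t)\,d\xi$. Eliminating $u$ gives
\[
U(t)=\int_0^1p_1(\xi)h(\xi,t)\,d\xi+\int_{(t-1)_+}^tp_1(1-t+s)U(s)\,ds .
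\]
This Volterra equation of the second kind has an integrable convolution kernel, so it is boundedly invertible on $\Bcal([0,T])$. The implicit function theorem applies again. Changing $u_0$ on a null set changes each $u(\cdot,t)$ only on a null set, so $S_t$ is defined on a ball of $L^\infty$.

\emph{Part (c).} The map $R$ is a composition of analytic maps. The coefficients $L^{(n)}$ and $L^{(n)}[\cdot](1)$ have bounded kernels, by the representation used in (a). Inserting them into the integrable kernels $p_j$ produces integrable kernels $r_n$. The last assertion follows from $R=(P-K[\cdot](1))\circ\Tcal^{-1}$.

\emph{Part (d).} For each $t_0\ge0$, the function $u(x,t_0+t)$ satisfies \eqref{eq:mild} on $\Delta$ with datum $u(\cdot,t_0)$. Uniqueness in \eqref{eq:g} gives $y(t_0+x)=\Tcal[u(\cdot,t_0)](x)$. At $x=1$ and $t_0>0$, the right side is $P[u(\cdot,t_0)]-K[u(\cdot,t_0)](1)=R[w(\cdot,t_0)]$. This is \eqref{eq:renewal}. \qed

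\section{States concentrated at the outflow boundary}\label{app:conc}

\begin{lemma}[Corner expansion]\label{lem:conc}
Let Assumption~\ref{ass} hold, let $n\ge2$, and let $f_n$ be continuous. Write $f_n^0(x)=f_n(x,0,\dots,0)/n!$.
\begin{enumerate}[label=(\alph*)]
\item Outside a null set, the symmetric kernel of $K^{(n)}[\cdot](1)$ equals $-(f_n^0(1)+o(1))\min_i\xi_i$ as $\xi\to0$.
\item Let $V\in C_c^\infty((0,1);\mathbb C)$ and $w_\eps(x)=-\eps^{-1}V'(x/\eps)$. Then $\eps^{-1}L^{(n)}[w_\eps]$ is uniformly bounded, and for every $x\in(0,1]$
\[
\lim_{\eps\to0}\eps^{-1}L^{(n)}[w_\eps](x)=-f_n^0(x)\int_0^1V^n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|v_i\|_{L^1}\le1$ and $\supp v_i\subset[0,\eps_i]\subset[0,1]$. Put $\eps_-=\min_i\eps_i$ and $\eps_+=\max_i\eps_i$. We claim that
\begin{multline}\label{eq:first}
g^{(n)}(v_1,\dots,v_n)(x,t)=O(\eps_-\eps_+)\\
+\int_0^tF^{(n)}\bigl(v_1(\cdot+s),\dots,v_n(\cdot+s)\bigr)(x+t-s)\,ds,
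\end{multline}
uniformly on $\Delta$, for every $n\ge2$ and without any continuity assumption. The integrand vanishes for $s>\eps_-$, so the claim also gives $g^{(n)}=O(\eps_-)$.

Proceed by induction in \eqref{eq:g}. Each remaining term is the time integral of a form $F^{(j)}$, $j\ge2$. Its arguments are shifted $v_i$ or lower coefficients of $g$, and at least one is of the second kind. Each coefficient of $g$ contributes the least $\eps_i$ among its own arguments. The shifted $v_i$, if any are present, contribute their least $\eps_i$ through the time integral. There are thus at least two small factors, and one of them is $\eps_-$. This proves \eqref{eq:first}.

Set $(x,t)=(0,1)$, and let the $v_i$ be normalized indicators of intervals shrinking to $\xi_i$. By Lebesgue differentiation, for almost every $\xi\in T_n(1)$ the kernel in (a) is
\[
-\frac1{n!}\int_0^{\xi_n}f_n(1-s,\xi_1-s,\dots,\xi_n-s)\,ds+O(\xi_n\xi_1).
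\]
Continuity of $f_n$ gives (a).

For (b), expand $L[w]=K[w+L[w]]$. Inductively, the lower coefficients $L^{(j)}[w_\eps]$ are $O(\eps)$. Every term of degree $n$ other than $K^{(n)}[w_\eps]$ has either two such arguments, or one such argument and one argument $w_\eps$. In the second case \eqref{eq:first} supplies another factor $\eps$. Hence
\[
L^{(n)}[w_\eps]=K^{(n)}[w_\eps]+O(\eps^2)=O(\eps)
\]
uniformly. For fixed $x>0$ and $0\le s\le\eps<x$, the function $w_\eps(\cdot+s)$ on $[0,x-s]$ is supported in $[0,\eps-s]$ and has integral $V(s/\eps)$. Therefore
\[
F^{(n)}[w_\eps(\cdot+s)](x-s)=f_n^0(x)\,V(s/\eps)^n+o(1)
\]
uniformly in $s$. Integrating over $0\le s\le\eps$ and using \eqref{eq:first} proves (b).
\end{proof}

\end{document}
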